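# Continuous Families of Multiscalar Fixed Points: Conformal Manifolds to Any Finite Loop Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the renormalization group fixed points of $N$ real scalar fields with a real quartic potential in $4-\varepsilon$ dimensions. A basic question in their classification is whether, for each $N$, there are only finitely many one-loop fixed points up to rotations of the fields. We prove that the answer is negative for every $N\ge144$. Moreover, no fixed number of loops restores finiteness. For all $k$ and $L$ we construct, with $N=O(kL)$ fields, a $k$-dimensional family of fully interacting fixed points of the $L$-loop beta function which meets each $O(N)$-orbit in finitely many points. Critical exponents vary along the family already at first order in $\varepsilon$. The proof adapts a method developed by Arjevani and Field for spurious minima of ReLU networks. Symmetry reduces the equations to a space whose dimension does not depend on a size parameter $d$, and the solutions are then convergent power series about $d=\infty$.

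---

The $\varepsilon$-expansion turns the search for universality classes into a problem in real algebraic geometry. Let $\mathcal P_N$ be the space of real quartic forms $V(\phi)=\frac1{4!}\lambda_{ijkl}\phi_i\phi_j\phi_k\phi_l$ on $\mathbb R^N$. In minimal subtraction, with the usual rescaling of the couplings, the $L$-loop beta function is

$$
\beta^{(L)}(V)=-\varepsilon V+\sum_{\ell=1}^{L}\beta_\ell(V),\qquad \beta_1(V)=\tfrac12\sum_{i,j}(\partial_i\partial_jV)^2 . \tag{1}
$$

Each $\beta_\ell:\mathcal P_N\to\mathcal P_N$ is an $O(N)$-equivariant polynomial map, homogeneous of degree $\ell+1$. This is all we shall use about the terms with $\ell\ge2$. After a factor of $\varepsilon$ is scaled out, a *one-loop fixed point* is a solution $V\in\mathcal P_N$ of

$$
V=\beta_1(V). \tag{2}
$$

Two potentials are *equivalent* if they lie in the same $O(N)$-orbit. A potential is *fully interacting* if it is not a sum of potentials on two nonzero, orthogonally complementary subspaces.

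Equation (2) has been studied since the 1970s [7, 18], and its classification problem has received renewed attention [11, 13, 14, 15, 16]. Complete lists of solutions exist only for very small $N$. Rychkov and Stergiou [16] showed that all solutions satisfy $\lambda_{ijkl}\lambda_{ijkl}\le N/8$. The equivalence classes therefore form a compact semialgebraic set, which is either finite or contains an arc. In the second case one speaks of a one-loop *conformal manifold*. To our knowledge it has remained open whether this case ever occurs, and hence whether a classification can always take the form of a finite list. The question is a perturbative instance of the wider problem of finding conformal manifolds without supersymmetry [4, 6].

We answer it using an idea from the study of loss landscapes. Arjevani and Field [1] obtain families of critical points of a two-layer ReLU network by restricting the gradient to a fixed point space of a large group. In the restricted equations the number of inputs $d$ appears only in the coefficients, so one can expand about $d=\infty$ and draw conclusions for finite $d$. Hessian eigenvalues are then read off from small transition matrices. The solutions of (2) are also critical points of a highly symmetric function [18], and we carry out the same three steps for them. The additional ingredient is a group on whose fixed point space the beta function has more symmetry than $O(N)$ provides.

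The contributions of the paper are the following.

- We exhibit a space of potentials, built on rings of length $m$, in which each ring carries a phase. This phase cannot be removed by a field rotation, but the beta function does not detect it through $2m-3$ loops.

- We construct real fixed points in this space as convergent power series in $1/d$. They give conformal manifolds of any prescribed dimension, through any prescribed loop order, at finite $N$. A separate argument gives a circle of one-loop fixed points at $N=144$.

- We compute an exact $3\times3$ block of the stability matrix and show that its spectrum varies along these families.

Sections 1–3 state these results in turn and discuss related work. Section 4 describes the method. Complete proofs are given in the appendices.

## 1. Symmetry breaking on rings of vector models

Fix integers $m\ge3$, $k\ge1$ and $d\ge3$, and put

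$$
n=2mk,\qquad N=2nd=4mkd .
$$

A *cell* is a pair $c=(\nu,j)\in\{1,\dots,k\}\times\mathbb Z_m$. The cells with a given $\nu$ form the $\nu$th *ring*, and $c\pm1$ denotes $(\nu,j\pm1)$. Each cell contains two *sites*, $(c,1)$ and $(c,2)$. Each of the $n$ sites $a$ carries a field $z_a\in\mathbb C^d$, so that $\mathbb R^N=(\mathbb C^d)^n$. Define

$$
\rho_a=\sum_{i=1}^d|z_a^i|^2,\qquad q_a=\sum_{i=1}^d(z_a^i)^2,\qquad
\rho_c^\pm=\rho_{c,1}\pm\rho_{c,2},\qquad q_c^\pm=q_{c,1}\pm q_{c,2}.
$$

A real symmetric matrix $S$ and a Hermitian matrix $T$, both of size $n$, determine the real quartic form

$$
V_{S,T}=\tfrac1{16}\big(\rho^\top S\rho+q^*Tq\big). \tag{3}
$$

Let $\mathcal S$ be the space of real symmetric matrices whose entry $S_{ab}$ depends only on which of the following holds:

- $a=b$;
- $a\ne b$, and the two sites are in the same cell;
- their cells are at a given positive distance on a common ring;
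- they are on different rings.

For $S\in\mathcal S$ we write $u$ for the diagonal entry, $w$ for the entry between the two sites of a cell, and $v$ for the entry between adjacent cells. The space $\mathcal S$ contains $I$, the all-ones matrix $J$, and the $0$–$1$ matrix $A$ which marks pairs of sites in adjacent cells. Each row of $A$ has four ones.

For $\alpha\in\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$, define a Hermitian matrix $W_\alpha$ by

$$
q^*W_\alpha q=\sum_{c=(\nu,j)}\Big(e^{i\alpha_\nu}\,\overline{q_c^+}\,q_{c+1}^-+\text{c.c.}\Big).
$$

A triple $(S,x,y)\in\mathcal S\times\mathbb R^2$ then determines a family of potentials

$$
V_\alpha=V_{S,\;xI+yW_\alpha},\qquad \alpha\in\mathbb T^k. \tag{4}
$$

Call the triple *connected* if $x\neq0$, $y\ne0$ and, when $k\ge2$, the entry of $S$ between different rings is nonzero.

**Proposition 1.** *Let $V_\alpha$ be the family (4).*

1. *If $L\le2m-3$ and $\beta^{(L)}(V_0)=0$ for some value of $\varepsilon$, then $\beta^{(L)}(V_\alpha)=0$ for that value and every $\alpha$. In particular, if $V_0$ solves (2), then so does every $V_\alpha$.*
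2. *If the triple is connected, then $\alpha\mapsto V_\alpha$ embeds $\mathbb T^k$ in $\mathcal P_N$. No nonzero tangent vector of this torus is tangent to an $O(N)$-orbit, and each orbit meets the torus in finitely many points.*
3. *If the triple is connected, then every $V_\alpha$ is fully interacting.*

The proof is in Appendix A. The reason for the first statement is that the phase around a ring could be rotated away if any one link were absent. A term of the beta function which detects the phase must therefore involve every link.

This reasoning is known in particle physics as collective symmetry breaking [2]. The matrix $W_\alpha$ is, up to a change of phases, the flat-band hopping matrix of the Creutz ladder [9]. The local sign symmetries which we use to exclude longer links are analogous to those of Douçot and Vidal [10]. The theory at a single site is the chiral $O(d)\times O(2)$ model [12]. What remains to be shown is that a real fixed point exists with all the links present.

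## 2. Power series representation of tori of fixed points

Continuous families of fixed points are known in neighboring settings. They occur in supersymmetric Wess–Zumino models [3], which contain fermions. They also occur in coupled vector models at $N=\infty$ [8], where the degeneracy is lifted by $1/N$ corrections. For purely scalar theories at finite $N$, analytic and numerical searches have produced long lists of individual solutions [13, 14, 15].

The closest recent work is that of Beem [5], who constructed many solutions of (2) with $N=22001$ and no symmetry beyond $\phi\mapsto-\phi$, answering a question from [16]. He reduces (2) to two couplings by means of equiangular tight frames. His reduction and ours both involve a matrix with only two eigenvalues. However, real equiangular tight frames of a given size are finite in number up to rotation, so they do not supply a continuous parameter.

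**Theorem 1.** *Let $m\ge3$, $k\ge1$ and $d\ge100$, and let $N=4mkd$.*

1. *There is a connected triple $(S,x,y)$ for which every $V_\alpha$, $\alpha\in\mathbb T^k$, solves (2). It is given by convergent power series in $1/d$, beginning with*
$$
S=\frac{J}{nd}+\frac1{d^2}\Big(I+\frac A4-\Big(6+\frac4n\Big)\frac Jn\Big)+O(d^{-3}),
$$
$$
x=\frac1{2d}-\frac3{nd^2}+O(d^{-3}),\qquad y=\frac1{4d}-\frac3{2nd^2}+O(d^{-3}).
$$
2. *For each $L\le2m-3$, this triple extends to a connected triple depending analytically on $\varepsilon$ near $0$, whose family $V_\alpha(\varepsilon)$ satisfies*
$$
\beta^{(L)}\big(\varepsilon V_\alpha(\varepsilon)\big)=0\qquad\text{for all }\alpha\in\mathbb T^k .
$$

*Consequently, let $k,L\ge1$ and $N=400\,k\max\{3,\lceil (L+3)/2\rceil\}$. For all sufficiently small $\varepsilon>0$, the $L$-loop beta function vanishes on a $k$-torus of real, fully interacting potentials which meets each $O(N)$-orbit in finitely many points.*

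The degeneracy in Theorem 1 is exact in $d$. The expansion in $1/d$ serves only to produce one solution, and Proposition 1 then produces the torus. At one loop, a topological argument allows a much smaller value of $d$.

**Theorem 2.** *For $k=1$, $d=12$ and every $m\ge3$, there is a connected triple for which every $V_\alpha$ solves (2). In particular, there is a circle of fully interacting one-loop fixed points at $N=144$. For every $N\ge144$, equation (2) has a continuum of pairwise inequivalent real solutions.*

Both theorems are proved in Appendix C.

## 3. The stability spectrum along the torus

The *stability operator* at a solution $V$ of (2) is the linearization

$$
\mathcal H_V(U)=-U+\sum_{i,j}(\partial_i\partial_jV)(\partial_i\partial_jU),\qquad U\in\mathcal P_N .
$$

An eigenvalue $\kappa$ gives a correction-to-scaling exponent $\kappa\varepsilon$ at leading order. Equivalent fixed points have the same spectrum.

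**Theorem 3.** *Let $(S,x,y)$ be a connected triple whose family $V_\alpha$ solves (2). For each ring $\nu$, the spectrum of $\mathcal H_{V_\alpha}$ contains the eigenvalues of*

$$
M=4\begin{pmatrix}
u-v+x&0&dy\cos\alpha_\nu\\
0&w-v&-i\,dy\sin\alpha_\nu\\
(d+2)y\cos\alpha_\nu&i\,dy\sin\alpha_\nu&0
\end{pmatrix}. \tag{5}
$$

*The sum of their squares is $C+64\,d\,y^2\cos^2\alpha_\nu$, where $C$ does not depend on $\alpha$. Hence the spectrum is not constant along any nonconstant path in $\mathbb T^k$. For the solutions of Theorem 1, the three eigenvalues are as follows.*

| Limit as $d\to\infty$ | Eigenvalue |
|---|---|
| $1$ | $1+\dfrac{2\cos^2\alpha_\nu-6/n}{d}+O(d^{-2})$ |
| $0$ | $\dfrac{2\sin^2\alpha_\nu}{d}+O(d^{-2})$ |
| $-1$ | $-1+\dfrac{6}{nd}+O(d^{-2})$ |

**Marginal directions and broken currents.** Every broken generator of $O(N)$ gives a zero eigenvalue of $\mathcal H_V$. Such zero modes only change the field basis and must be distinguished from marginal operators [16, Section 6.3]. By Proposition 1, the zero modes $\partial V_\alpha/\partial\alpha_\nu$ are not of this kind. Theorem 3 shows further that moving along them changes an observable quantity.

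**Why the exponents detect the phase.** The potential only transfers a bilinear across a single link, between $q_c^+$ and $q_{c+1}^-$. The eigenvectors in Theorem 3 are sums of products of two bilinears, and such a pair can travel around the whole ring. A similar effect is known for interacting particles in flat bands [17].

## 4. The symmetry-based method

### 4.1 Reduction and expansion at $d=\infty$

An equivariant map preserves the fixed point space of every subgroup. The forms (3) make up the fixed point space of $O(d)^n\times U(1)$, and its dimension does not depend on $d$. Write $\circ$ for the entrywise product, $D_S$ for the diagonal part of $S$, and $\{B,B'\}=BB'+B'B$. In Appendix B we show that $\beta_1(V_{S,T})=V_{S',T'}$, where

$$
\begin{aligned}
S'&=dS^2+2\,S\circ S+4\,T\circ\overline T+\{D_S+2D_T,\,S\},\\
T'&=dT^2+4\,S\circ T+\{D_S,\,T\}.
\end{aligned} \tag{6}
$$

As in [1], we now treat $d$ as a continuous variable. In terms of $X=dS$ and $Y=dT$, the fixed point equations at $d=\infty$ read $X=X^2$ and $Y=Y^2$. Their nontrivial solutions are not isolated, so the implicit function theorem does not yet apply.

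We therefore enlarge the group until the fixed point space shrinks to $\mathcal S\times\operatorname{span}\{I,W_0\}$. In this space the pair of projections

$$
X_0=J/n,\qquad Y_0=\tfrac12I+\tfrac14W_0
$$

is a nondegenerate solution. It continues analytically to $|1/d|<1/96$, for all $m$ and $k$. The same nondegeneracy allows us to include the higher loops.

### 4.2 Computing eigenvalues

The operator $\mathcal H_{V_\alpha}$ commutes with the symmetries of $V_\alpha$, so it preserves spaces of quartics of a given symmetry type. We use the quadratic forms in the $q_a$ which are supported on one ring and are invariant under its translations and local sign symmetries. They form a space of dimension three for every $m$ and $d$. The matrix (5) is the transition matrix on this space, and it is computed in Appendix D.

## 5. Conclusion

Real multiscalar fixed points can have moduli at finite $N$. For $N\ge144$ the one-loop classification cannot be a finite list, and no loop order removes the moduli for all $N$ at once.

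We do not claim a conformal manifold to all orders at a fixed $N$. The symmetry argument stops at $2m-3$ loops, and we expect higher terms to select isolated values of $\alpha$. It also remains to determine the least $N$ for which (2) has infinitely many inequivalent solutions, and how quickly the number of loops through which a family survives can grow with $N$.

## References

1. Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. *NeurIPS*, 2021. arXiv:2107.10370.
2. N. Arkani-Hamed, A. G. Cohen and H. Georgi. Electroweak symmetry breaking from dimensional deconstruction. *Phys. Lett. B* 513 (2001) 232.
3. M. Baggio, N. Bobev, S. M. Chester, E. Lauria and S. S. Pufu. Decoding a three-dimensional conformal manifold. *JHEP* 02 (2018) 062.
4. V. Bashmakov, M. Bertolini and H. Raj. On non-supersymmetric conformal manifolds: field theory and holography. *JHEP* 11 (2017) 167.
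5. C. Beem. Asymmetric multiscalar fixed points from equiangular tight frames. arXiv:2610.22923, 2026.
6. C. Behan. Conformal manifolds: ODEs from OPEs. *JHEP* 03 (2018) 127.
7. E. Brézin, J. C. Le Guillou and J. Zinn-Justin. Discussion of critical phenomena for general $n$-vector models. *Phys. Rev. B* 10 (1974) 892.
8. N. Chai, S. Chaudhuri, C. Choi, Z. Komargodski, E. Rabinovici and M. Smolkin. Thermal order in conformal theories. *Phys. Rev. D* 102 (2020) 065014.
9. M. Creutz. End states, ladder compounds, and domain-wall fermions. *Phys. Rev. Lett.* 83 (1999) 2636.
10. B. Douçot and J. Vidal. Pairing of Cooper pairs in a fully frustrated Josephson-junction chain. *Phys. Rev. Lett.* 88 (2002) 227005.
11. M. Hogervorst and C. Toldo. Bounds on multiscalar CFTs in the $\varepsilon$ expansion. *JHEP* 04 (2021) 068. arXiv:2010.16222.
12. H. Kawamura. Renormalization-group analysis of chiral transitions. *Phys. Rev. B* 38 (1988) 4916.
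13. H. Osborn and A. Stergiou. Seeking fixed points in multiple coupling scalar theories in the $\varepsilon$ expansion. *JHEP* 05 (2018) 051. arXiv:1707.06165.
14. H. Osborn and A. Stergiou. Heavy handed quest for fixed points in multiple coupling scalar theories in the $\varepsilon$ expansion. arXiv:2010.15915.
15. J. Rong and S. Rychkov. Classifying irreducible fixed points of five scalar fields in perturbation theory. arXiv:2306.09419.
16. S. Rychkov and A. Stergiou. General properties of multiscalar RG flows in $d=4-\varepsilon$. *SciPost Phys.* 6 (2019) 008. arXiv:1810.10541.
17. J. Vidal, B. Douçot, R. Mosseri and P. Butaud. Interaction induced delocalization for two particles in a periodic potential. *Phys. Rev. Lett.* 85 (2000) 3906.
18. D. J. Wallace and R. K. P. Zia. Gradient properties of the renormalisation group equations in multicomponent systems. *Ann. Phys.* 92 (1975) 142.
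19. H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

## Appendix A. Fixed point spaces and the proof of Proposition 1

### A.1 Three fixed point spaces

**The group $O(d)^n\times U(1)$.** The $a$th factor $O(d)$ acts on $z_a$, and $U(1)$ multiplies all fields by a common phase. The first fundamental theorem for the orthogonal group [19] says that invariant polynomials of real vectors are polynomials in their inner products. Applied to $\operatorname{Re}z_a$ and $\operatorname{Im}z_a$, it shows that the $O(d)^n$-invariants are the polynomials in $\rho_a,q_a,\overline{q_a}$. These generators are algebraically independent because $d\ge2$. Imposing $U(1)$-invariance in degree four leaves exactly the forms (3), and the form determines $S$ and $T$.

**The group $G$.** For each cell $c$, define the following elements of $O(N)$.

- $\mathsf s_c$ exchanges the two fields of the cell. It negates $q_c^-$ and $\rho_c^-$.
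- $\mathsf p_c(\theta)$ multiplies both fields of the cell by $e^{i\theta/2}$. It multiplies $q_c^+$ and $q_c^-$ by $e^{i\theta}$.
- $\mathsf g_c=\mathsf p_c(\pi)\,\mathsf s_c\,\mathsf s_{c+1}$. It negates $q_c^+$, $q_{c+1}^-$, $\rho_c^-$ and $\rho_{c+1}^-$.

In each case all the other variables $q^\pm,\rho^\pm$ are unchanged. Let $G$ be generated by $O(d)^n\times U(1)$ and all the $\mathsf g_c$.

The variables $q_c^+$ and $q_{c+1}^-$ are negated by $\mathsf g_c$ and by no other $\mathsf g_{c'}$. The variable $\rho_c^-$ is negated exactly by $\mathsf g_{c-1}$ and $\mathsf g_c$, and the sets $\{c-1,c\}$ are distinct because $m\ge3$. It follows that the fixed point space $\mathcal F$ of $G$ consists of the forms

$$
f+\sum_c\big(t_c\,\overline{q_c^+}\,q_{c+1}^-+\text{c.c.}\big),\qquad f\in\mathcal F_0,\quad t_c\in\mathbb C, \tag{7}
$$

where $\mathcal F_0$ is the real span of all $\rho_c^+\rho_{c'}^+$, $(\rho_c^-)^2$, $|q_c^+|^2$ and $|q_c^-|^2$.

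**The group $\widehat G$.** Adjoin to $G$ the translations of each ring separately, the permutations of the rings, and the reflection

$$
z_{(\nu,j),1}\mapsto z_{(\nu,-j),1},\qquad z_{(\nu,j),2}\mapsto i\,z_{(\nu,-j),2}.
$$

Invariance of (7) under translations and permutations means that $S\in\mathcal S$, and that $t_c$ and the coefficients of $|q_c^+|^2$ and $|q_c^-|^2$ do not depend on $c$. The reflection exchanges $q^+_{(\nu,j)}$ with $q^-_{(\nu,-j)}$. It therefore forces those two coefficients to agree and $t_c$ to be real. Since $\sum_c(|q_c^+|^2+|q_c^-|^2)=2q^*q$, the fixed point space of the resulting group $\widehat G$ is

$$
\widehat{\mathcal F}=\{V_{S,\,xI+yW_0}: S\in\mathcal S,\ x,y\in\mathbb R\}.
$$

By equivariance, every $\beta_\ell$ maps $\mathcal F$ into $\mathcal F$ and $\widehat{\mathcal F}$ into $\widehat{\mathcal F}$.

### A.2 Proof of part 1

Let the torus $U(1)^{mk}$ act on $\mathcal F$ by $t_c\mapsto e^{i\theta_c}t_c$, leaving $f$ fixed. We claim that $\beta_\ell|_{\mathcal F}$ commutes with this action when $\ell\le2m-3$.

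Expand the components of $\beta_\ell|_{\mathcal F}$ in monomials in the coordinates of $f$ and in the $t_c,\overline{t_c}$. To a monomial which occurs, assign the vector $\mu\in\mathbb Z^{mk}$ with entries

$$
\mu_c=\deg_{t_c}-\deg_{\overline{t_c}}-\begin{cases}1&\text{if it occurs in the $t_c$-component},\\0&\text{otherwise.}\end{cases}
$$

The claim is that $\mu=0$ for all such monomials. Since $\beta_\ell$ has degree $\ell+1$,

$$
\sum_c|\mu_c|\le\ell+2<2m .
$$

The maps $\mathsf p_c(\theta)$ and $\mathsf s_c$ preserve $\mathcal F$, fix $\mathcal F_0$ pointwise, and commute with $\beta_\ell$. The first multiplies $t_{c-1}$ and $t_c$ by opposite phases, so $\mu_{c-1}=\mu_c$. The second negates $t_{c-1}$ alone, so $\mu_{c-1}$ is even. Thus $\mu$ is an even constant on each ring. If $\mu\neq0$, then $\sum_c|\mu_c|\ge2m$, a contradiction.

This proves the claim. Since $V_\alpha$ is the image of $V_0$ under the element with $\theta_{(\nu,j)}=\alpha_\nu$, part 1 follows. Equation (2) is the case $L=1$, $\varepsilon=1$. ∎

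### A.3 Proof of part 2

Write $T=xI+yW_\alpha$. For $c$ on ring $\nu$,

$$
T_{(c,1),(c+1,1)}=ye^{i\alpha_\nu}\ne0, \tag{8}
$$

so $\alpha\mapsto V_\alpha$ is an embedding.

Suppose that $\sum_\nu b_\nu\,\partial V_\alpha/\partial\alpha_\nu=\omega\cdot V_\alpha$ for some $b\in\mathbb R^k$ and $\omega\in\mathfrak{so}(N)$. Both $V_\alpha$ and the left side are $O(d)^n$-invariant. Averaging over this group, we may assume that $\omega$ commutes with it.

As a representation of $O(d)^n$, the space $\mathbb R^N$ is $\bigoplus_a\mathbb R^d_a\otimes\mathbb R^2$, where the $\mathbb R_a^d$ are absolutely irreducible and pairwise nonisomorphic. Hence $\omega\in\mathfrak{so}(2)^n$. Its action changes each entry $T_{aa'}$ at the rate $i(\varphi_{a'}-\varphi_a)T_{aa'}$, for some real numbers $\varphi_a$. By (8),

$$
b_\nu=\varphi_{(c+1,1)}-\varphi_{(c,1)}\qquad\text{for every $c$ on ring }\nu .
$$

Summing around the ring gives $mb_\nu=0$. Thus $b=0$.

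Finally, suppose that an orbit met the torus in infinitely many points. Both are compact submanifolds, so these points would accumulate at a common point. A subsequence of the normalized secants would then converge to a common nonzero tangent vector, which we have just excluded. ∎

### A.4 Proof of part 3

Let $\lambda$ be the symmetric $4$-linear form of $V_\alpha$. The connected group $G_0=SO(d)^n\times U(1)$ preserves $V_\alpha$. The $n$ blocks $\mathbb C^d$ are irreducible and pairwise nonisomorphic real representations of $G_0$, so every $G_0$-invariant subspace is a sum of blocks.

The subspace $K=\{\phi:\lambda(\phi,\cdot,\cdot,\cdot)=0\}$ is invariant, and $V_\alpha$ vanishes on it. On a single block, $16V_\alpha=u\rho_a^2+x|q_a|^2$, which is not identically zero because $x\ne0$. Hence $K=0$.

Suppose that $V_\alpha$ splits along $E\oplus E^\perp$, and let $\Pi$ be the orthogonal projection onto $E$. Then $\Pi$ can be moved from any argument of $\lambda$ to any other. If $\Pi'$ is a second projection with this property, then

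$$
\lambda(\Pi\Pi'\phi_1,\phi_2,\phi_3,\phi_4)=\lambda(\phi_1,\Pi\phi_2,\Pi'\phi_3,\phi_4)=\lambda(\Pi'\Pi\phi_1,\phi_2,\phi_3,\phi_4).
$$

Since $K=0$, the two projections commute.

Apply this to $\Pi'=g\Pi g^{-1}$ with $g\in G_0$. Commuting orthogonal projections at operator distance less than $1$ are equal. So $\Pi$ is fixed by a neighborhood of the identity, and hence by all of $G_0$. Therefore $E$ is the sum of the blocks in some set $B$ of sites, and $S_{ab}=T_{ab}=0$ whenever $a\in B$ and $b\notin B$.

But $T_{ab}\ne0$ for any two sites in adjacent cells, and $S_{ab}\ne0$ for any two sites on different rings. Thus $B$ is empty or contains every site. ∎

## Appendix B. One-loop expressions

Let $V=V_{S,T}$, $\sigma=S\rho$ and $\tau=Tq$. In Wirtinger derivatives,

$$
\begin{aligned}
8\,\frac{\partial^2V}{\partial z_a^i\,\partial z_b^j}&=S_{ab}\,\bar z_a^i\bar z_b^j+\delta_{ab}\delta_{ij}\,\bar\tau_a,\\
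8\,\frac{\partial^2V}{\partial z_a^i\,\partial\bar z_b^j}&=S_{ab}\,\bar z_a^iz_b^j+2\,\overline{T_{ab}}\,z_a^i\bar z_b^j+\delta_{ab}\delta_{ij}\,\sigma_a .
\end{aligned} \tag{9}
$$

Contraction over a real index corresponds to $2(\partial\otimes\bar\partial+\bar\partial\otimes\partial)$. Hence

$$
\beta_1(V)=4\big(\|V_{zz}\|_F^2+\|V_{z\bar z}\|_F^2\big)=\tfrac1{16}\big(\|8V_{zz}\|_F^2+\|8V_{z\bar z}\|_F^2\big).
$$

Expanding (9) gives

$$
\begin{aligned}
\|8V_{zz}\|_F^2&=\sum_{a,b}S_{ab}^2\rho_a\rho_b+d\,\|\tau\|^2+2\operatorname{Re}\sum_aS_{aa}\bar q_a\tau_a,\\
\|8V_{z\bar z}\|_F^2&=\sum_{a,b}\big(S_{ab}^2+4|T_{ab}|^2\big)\rho_a\rho_b+d\,\|\sigma\|^2+4\sum_{a,b}S_{ab}T_{ab}\bar q_aq_b+2\sum_a(S_{aa}+2T_{aa})\rho_a\sigma_a .
\end{aligned}
$$

Adding these proves (6).

Now restrict to $\widehat{\mathcal F}$, and write $W=W_0$. The entries of $W$ are $\pm1$ between adjacent cells and $0$ elsewhere. In the orthonormal coordinates $q_c^+/\sqrt2$, $q_{c+1}^-/\sqrt2$, it is a direct sum of blocks $\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$. Therefore

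$$
W^2=4I,\qquad W\circ W=A,\qquad S\circ W=vW\quad(S\in\mathcal S).
$$

By (6), a triple with $y\ne0$ gives a solution $V_0$ of (2) exactly when

$$
S=dS^2+2\,S\circ S+(2u+4x)S+4x^2I+4y^2A, \tag{10}
$$

$$
1=2dx+2u+4v,\qquad x=d(x^2+4y^2)+6ux. \tag{11}
$$

We also record some closure properties. The space $\mathcal S$ consists of the symmetric matrices invariant under a transitive group of permutations of the sites. This group is generated by the exchanges within cells, the translations of the rings and the permutations of the rings. So $\mathcal S$ is closed under squaring and under entrywise products. Its members have constant row sums, and hence $JS=SJ$ is a multiple of $J$.

## Appendix C. Existence of the fixed points

### C.1 Proof of Theorem 1

**The equations.** Put $h=1/d$, $X=dS$ and $Y=d(xI+yW)$. On $\mathcal S\times\operatorname{span}\{I,W\}$, equation (2) becomes

$$
\mathcal E(X,Y):=\big(X-X^2-hQ_1,\;\;Y-Y^2-hQ_2\big)=0,
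$$

where, by (6),

$$
Q_1=2\,X\circ X+4\,Y\circ Y+2(X_{11}+2Y_{11})X,\qquad Q_2=4\,X\circ Y+2X_{11}Y .
$$

Here $X_{11}$ and $Y_{11}$ denote the common diagonal entries. We extend these polynomial maps to the complexified space and allow $h\in\mathbb C$.

The matrices $X_0=J/n$ and $Y_0=\frac12I+\frac14W$ are orthogonal projections. Write $X=X_0+\xi$ and $Y=Y_0+\eta$. Then $\xi$ commutes with $X_0$, and $\eta$ commutes with $Y_0$. Define

$$
\Phi_h(\xi,\eta)=\Big((I-2X_0)(\xi^2+hQ_1),\;\;(I-2Y_0)(\eta^2+hQ_2)\Big).
$$

By Appendix B, $\Phi_h$ maps the space to itself. The two components of $\mathcal E$ are those of $(\xi,\eta)-\Phi_h(\xi,\eta)$ multiplied by the orthogonal involutions $I-2X_0$ and $I-2Y_0$, respectively. So the zeros of $\mathcal E$ are the fixed points of $\Phi_h$.

**Contraction.** Give a pair of matrices the larger of their two operator norms. We have $|B_{11}|\le\|B\|$. We also have $\|B\circ B'\|\le\|B\|\|B'\|$, because $B\circ B'$ is a principal submatrix of $B\otimes B'$. Thus $(Q_1,Q_2)$ is the quadratic map of a bilinear map of norm at most $12$.

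On the ball $\|(\xi,\eta)\|\le\frac13$ we have $\|(X,Y)\|\le\frac43$. For $|h|<\frac1{96}$ it follows that

$$
\|\Phi_h\|\le\tfrac19+12|h|\cdot\tfrac{16}9<\tfrac13,\qquad
\|D\Phi_h\|\le\tfrac23+24|h|\cdot\tfrac43<1 .
$$

Hence $\Phi_h$ has a unique fixed point in the ball, and $D\mathcal E$ is invertible there.

The iterates of $\Phi_h$ starting from $0$ are polynomials in $h$ with real coefficients. They converge uniformly on compact subsets of the disc $|h|<\frac1{96}$. The fixed point is therefore holomorphic in this disc and real for real $h$.

**The first coefficients.** At $(X_0,Y_0)$,

$$
Q_1=I+\frac A4+\Big(2+\frac4n\Big)\frac Jn,\qquad Q_2=\frac6nY_0 .
$$

The rows of $I+A/4$ sum to $2$. Hence

$$
\xi=h\Big(I+\frac A4-\Big(6+\frac4n\Big)\frac Jn\Big)+O(h^2),\qquad \eta=-\frac{6h}nY_0+O(h^2).
$$

These are the stated expansions.

**Connectedness.** The matrix $Y_0$ has diagonal entries $\frac12$ and is at distance $\frac12$ from the scalar matrices. Since $\|Y-Y_0\|\le\frac13$, we get $x\ne0$ and $y\ne0$.

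Since $\|X-X_0\|\le\frac13$, the matrix $X$ has exactly one eigenvalue larger than $\frac12$, counted with multiplicity. If $k\ge2$ and the entries between different rings vanished, $X$ would consist of $k$ identical diagonal blocks, which is impossible. So the triple is connected, and Proposition 1 completes the proof of part 1.

**Higher loops.** For $U\in\widehat{\mathcal F}$ we have $\beta^{(L)}(\varepsilon U)=\varepsilon^2\mathcal B(U,\varepsilon)$, where

$$
\mathcal B(U,\varepsilon)=-U+\sum_{\ell=1}^L\varepsilon^{\ell-1}\beta_\ell(U)\in\widehat{\mathcal F}.
$$

The polynomial map $\mathcal B$ vanishes at $(V_0,0)$. Its derivative in $U$ at that point is, in the coordinates $(X,Y)$, the invertible map $-D\mathcal E$. The analytic implicit function theorem gives a real analytic curve $V_0(\varepsilon)\in\widehat{\mathcal F}$ through $V_0$ with $\mathcal B(V_0(\varepsilon),\varepsilon)=0$.

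The corresponding triple remains connected for small $\varepsilon$. Applying Proposition 1 to $\varepsilon V_0(\varepsilon)$ proves part 2. The final assertion of the theorem is the case $d=100$, $m=\max\{3,\lceil(L+3)/2\rceil\}$. ∎

### C.2 Proof of Theorem 2

Let $k=1$ and $d=12$. Let $\mathcal K\subset\mathcal S$ be the set of matrices whose entries lie in $[0,u]$ and whose row sum $r$ is at most $\frac1{36}$. This set is nonempty, compact and convex. For $S\in\mathcal K$ put

$$
x=\frac{1-2u-4v}{24},\qquad x'=\frac{1-10u+4v}{24},\qquad y=\tfrac12\sqrt{xx'} .
$$

Since $0\le v\le u\le\frac1{36}$, we have $0<x'\le x$, and so $0<4y^2\le x^2$. The first equation in (11) holds by the definition of $x$. The second holds because $12(x+x')=1-6u$.

Let $\Psi(S)\in\mathcal S$ be the right side of (10), with these values of $x$ and $y$. The map $\Psi$ is continuous, and we claim that $\Psi(\mathcal K)\subset\mathcal K$.

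All entries of $\Psi(S)$ are nonnegative. In each of the matrices $S^2$, $S\circ S$, $S$ and $x^2I+y^2A$, no entry exceeds the diagonal one. For $S^2$ this follows from the Cauchy–Schwarz inequality. The same is therefore true of $\Psi(S)$.

To bound the row sum of $\Psi(S)$, we use

$$
\sum_bS_{ab}^2\le ur,\qquad 4x^2+16y^2=\frac{x(1-6u)}3,\qquad x\le\frac{1-2u}{24}.
$$

The row sum is then at most

$$
\begin{aligned}
12r^2+4ur+4xr+\frac{x(1-6u)}3
&\le\frac1{108}+\frac u9+\frac{1-2u}{216}+\frac{(1-2u)(1-6u)}{72}\\
&=\frac1{36}-\frac u{108}+\frac{u^2}6\;\le\;\frac1{36}.
\end{aligned}
$$

This proves the claim.

By Brouwer's theorem, $\Psi$ has a fixed point in $\mathcal K$. It solves (10) and (11) with $x,y>0$, so it gives a connected triple. Proposition 1 yields a circle of fully interacting solutions at $N=48m$, which contains a continuum of equivalence classes. The case $m=3$ is $N=144$.

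For $N>144$, regard these potentials as functions on $\mathbb R^{144}\oplus\mathbb R^{N-144}$ which do not depend on the second summand. They still solve (2). For each of them, the subspace $K$ of Appendix A.4 is exactly $\mathbb R^{N-144}$. An equivalence between two of them must therefore preserve $\mathbb R^{144}$, so inequivalent potentials remain inequivalent. ∎

## Appendix D. The transition matrix and the proof of Theorem 3

Complexifying $\mathcal H=\mathcal H_{V_\alpha}$ does not change its spectrum. Let $U=q^\top Rq$ with $R$ complex symmetric. Then $U$ is holomorphic in the fields, and

$$
\frac{\partial^2U}{\partial z_a^i\,\partial z_b^j}=8R_{ab}\,z_a^iz_b^j+4\,\delta_{ab}\delta_{ij}(Rq)_a .
$$

Only the pairing of $U_{zz}$ with $V_{\bar z\bar z}$ contributes to $\mathcal H(U)+U$, and it does so with a factor $4$. The complex conjugate of the first line of (9) gives

$$
\mathcal H(U)=(2u-1)U+4\,q^\top(S\circ R)q+2\,\mathcal D\big(q^\top D_Rq\big)+d\,\mathcal DU, \tag{12}
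$$

where $\mathcal D=\sum_a(Tq)_a\,\partial/\partial q_a$ and $T=xI+yW_\alpha$.

Fix a ring $\nu$, and abbreviate $\theta=\alpha_\nu$. On this ring,

$$
\mathcal Dq_c^+=xq_c^++2ye^{i\theta}q_{c+1}^-,\qquad \mathcal Dq_c^-=xq_c^-+2ye^{-i\theta}q_{c-1}^+ .
$$

Summing over the cells of the ring, define

$$
\begin{aligned}
U_1&=\sum_c\big((q_c^+)^2+(q_c^-)^2\big)=2\sum_c\big(q_{c,1}^2+q_{c,2}^2\big),\\
U_2&=\sum_c\big((q_c^+)^2-(q_c^-)^2\big)=4\sum_cq_{c,1}q_{c,2},\\
U_3&=2\sum_cq_c^+q_{c+1}^- .
\end{aligned}
$$

Their matrices $R$ are supported, respectively, on the diagonal, on pairs of distinct sites in a cell, and on pairs of sites in adjacent cells. So the three forms are linearly independent, and $R\mapsto S\circ R$ multiplies them by $u$, $w$ and $v$. Only $U_1$ has $D_R\neq0$. Moreover,

$$
\begin{aligned}
\mathcal DU_1&=2xU_1+4y\cos\theta\,U_3,\\
\mathcal DU_2&=2xU_2+4iy\sin\theta\,U_3,\\
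\mathcal DU_3&=2xU_3+4y\cos\theta\,U_1-4iy\sin\theta\,U_2 .
\end{aligned}
$$

Substituting in (12) and using $2dx+2u-1=-4v$ from (11), we obtain

$$
\begin{aligned}
\mathcal HU_1&=4(u-v+x)U_1+4(d+2)y\cos\theta\,U_3,\\
\mathcal HU_2&=4(w-v)U_2+4i\,dy\sin\theta\,U_3,\\
\mathcal HU_3&=4dy\cos\theta\,U_1-4i\,dy\sin\theta\,U_2 .
\end{aligned}
$$

This is the matrix (5). It satisfies

$$
\operatorname{tr}M^2=16\big((u-v+x)^2+(w-v)^2+2d^2y^2\big)+64\,d\,y^2\cos^2\theta .
$$

Along a nonconstant path in $\mathbb T^k$, some $\alpha_\nu$ takes all values in an interval. Since $y\ne0$, the corresponding $\operatorname{tr}M^2$ takes infinitely many values. The eigenvalues of $M$ therefore cannot stay in one finite set, so the spectrum of $\mathcal H_{V_\alpha}$ is not constant along the path.

For the solutions of Theorem 1, both $u-v$ and $w-v$ are $O(d^{-2})$. Also $4x=2/d+O(d^{-2})$ and $4dy=1-6/(nd)+O(d^{-2})$. Writing $E_{ij}$ for the matrix units, we get $M=M_0+M_1/d+O(d^{-2})$, where

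$$
M_0=\begin{pmatrix}0&0&\cos\theta\\0&0&-i\sin\theta\\ \cos\theta&i\sin\theta&0\end{pmatrix},\qquad
M_1=-\frac6nM_0+2E_{11}+2\cos\theta\,E_{31}.
$$

The Hermitian matrix $M_0$ has simple eigenvalues $\pm1$ and $0$, with unit eigenvectors

$$
e_\pm=\tfrac1{\sqrt2}(\cos\theta,\,-i\sin\theta,\,\pm1)^\top,\qquad e_0=(\sin\theta,\;i\cos\theta,\;0)^\top .
$$

The first-order corrections to these eigenvalues are

$$
e_+^*M_1e_+=2\cos^2\theta-\frac6n,\qquad e_0^*M_1e_0=2\sin^2\theta,\qquad e_-^*M_1e_-=\frac6n ,
$$

which gives the table in Theorem 3. ∎
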